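# Damping Does Not Make Expectation Propagation Converge for Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) is a standard inference method for Gaussian process models of preferences, ratings and class labels. It has been conjectured to converge whenever the likelihood is log-concave, and the usual remedy for oscillation is a smaller step size. We show that both the conjecture and the remedy fail for the probit likelihood. Five pairwise preferences can make EP oscillate forever for all sufficiently small step sizes, in any update order. We also construct one data set, with a zero-mean prior and a Gaussian kernel, on which sequential and parallel EP oscillate for every constant step size in $(0,1]$. In each case EP reverses a predicted preference infinitely often, with arbitrarily high confidence.

## 1 Introduction

Bayesian methods for ranking place a Gaussian prior on latent scores and condition on observed preferences. The posterior is usually approximated by expectation propagation (Minka, 2001). Chu and Ghahramani (2005) use EP to predict preferences and to select queries, Yu et al. (2005) use it inside an EM algorithm for ratings, and it underlies the TrueSkill system (Herbrich et al., 2007). Chu and Ghahramani point out that their iteration is not known to converge.

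Their probit likelihood is log-concave, which is regarded as the favorable case. Rasmussen and Williams (2006, Section 3.6) record a conjecture of Csató that EP converges for all such likelihoods. When EP oscillates, it is customary to damp it by moving each site only part of the way toward its new value (Minka and Lafferty, 2002; Heskes and Zoeter, 2002). Serious convergence difficulties are documented for likelihoods that are not log-concave (Jylänki et al., 2011).

The closest theoretical work is by Dehaene and Barthelmé (2018). They show that EP behaves like Newton's method in the large-data limit, and can therefore diverge from a poor starting point. For a log-concave posterior this analogy supports damping, since a sufficiently damped Newton method descends to the mode. It leaves open whether every log-concave model has some step size at which EP converges.

This paper answers that question negatively, for the model of Chu and Ghahramani and the usual initialization. Section 2 states the results and Section 3 gives estimates for a single update. The main construction, in Section 4, uses a feedback between site precisions that is absent from the Newton limit. Section 5 treats larger step sizes by a simpler construction, in the spirit of cycling examples for pivoting methods (Stickney and Watson, 1978). Section 6 removes the prior mean and combines the examples.

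## 2 Preference Learning with EP

### 2.1 Prior and Likelihood

Let $f$ be a Gaussian latent function. An observed preference $v_i\succ u_i$ has likelihood $\Phi(Y_i)$, where
$$Y_i=\frac{f(v_i)-f(u_i)}{\sqrt2\,\sigma}$$
and $\Phi$ is the standard normal distribution function, with density $\phi$. We reserve $Y_0$ for an unobserved comparison.

Every Gaussian vector $(Y_0,Y_1,\dots)$ arises in this way. Take all $u_i$ equal to one instance $u$, let $f(u)$ be an independent standard normal variable, and set $f(v_i)=f(u)+\sqrt2\sigma Y_i$. We therefore specify the $Y_i$ directly.

It is convenient to write $Y_i=\sqrt{S_i}\,\ell_i$, so that the likelihood is $\Phi(\sqrt{S_i}\,\ell_i)$. This rescaling does not affect EP. We call $S_i$ the *cap* of observation $i$.

### 2.2 Expectation Propagation

EP replaces each likelihood term by a *site* $\exp(\nu_i\ell_i-\tau_i\ell_i^2/2)$, initially with $\tau_i=\nu_i=0$. The bivariate sites of Chu and Ghahramani have this form, because each likelihood term depends only on a difference.

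The *cavity* of site $i$ is the distribution proportional to the prior times all other sites. The *target* $(\tau_i^*,\nu_i^*)$ is chosen so that the cavity times the new site has the same mean and variance as the cavity times the true likelihood term. In sweep $n$, every site is updated once by
$$(\tau_i,\nu_i)\leftarrow(1-\alpha_n)(\tau_i,\nu_i)+\alpha_n(\tau_i^*,\nu_i^*),\qquad 0<\alpha_n\le1 .$$
Undamped EP has $\alpha_n=1$. The *parallel* schedule computes all cavities at the start of the sweep. A *sequential* schedule visits the sites in some order and uses their current values.

If $Y_0$ has mean $\mu$ and variance $V$ under the approximation, EP predicts $v_0\succ u_0$ with probability $\Phi(\mu/\sqrt{1+V})$. We say that EP *oscillates at level $\delta$* if this probability is below $\delta$ after infinitely many sweeps and above $1-\delta$ after infinitely many sweeps.

### 2.3 Main Results

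**Theorem 1.** *For every $\delta>0$ there are a nondegenerate Gaussian prior on seven instances, five observed preferences, and $\alpha_0>0$ such that EP oscillates at level $\delta$ whenever $\alpha_n\le\alpha_0$ for all $n$ and $\sum_n\alpha_n=\infty$. The step sizes may be chosen adaptively. Each sweep may be parallel, or sequential in any order.*

**Theorem 2.** *For every $\delta>0$ there are a finite list of preferences between points of a Euclidean space and a zero-mean Gaussian process prior with kernel $\kappa_o\exp(-\kappa\|v-v'\|^2/2)$ such that, for every constant step size $\alpha\in(0,1]$, EP oscillates at level $\delta$. This holds both for the parallel schedule and for the sequential schedule in the listed order.*

## 3 Site Updates

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Consider a site with cap $S$ whose variable $\ell$ has cavity distribution $\mathcal N(\tilde m,\tilde V)$. Put
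$$\varsigma^2=\tilde V+1/S,\qquad \zeta=\tilde m/\varsigma,\qquad \lambda=\phi(\zeta)/\Phi(\zeta),\qquad w=1-\lambda(\zeta+\lambda).$$
Here $w\in(0,1)$ is the variance of a standard normal variable conditioned to exceed $-\zeta$. The moments to be matched are the mean $\tilde m+\tilde V\lambda/\varsigma$ and the variance $\tilde V-\tilde V^2(1-w)/\varsigma^2$. Hence
$$\tau^*=\frac{1-w}{1/S+\tilde Vw},\qquad \nu^*=\frac{\varsigma\,(\zeta(1-w)+\lambda)}{1/S+\tilde Vw}.\tag{1}$$

**Lemma 1.** *We have $0<\tau^*\le S$ and $(\nu^*)^2\le C_0\tau^*$ for an absolute constant $C_0$. Suppose further that $|\tilde m-m|\le D\sqrt V$ and $V/2\le\tilde V\le2V$. Then, with positive constants $c,C$ depending only on $D$,*
$$\tau^*\le C\,(1/V+m_-^2/V^2),\tag{2}$$
$$\tau^*\le C/m^2\quad\text{if }m>0,\tag{3}$$
$$\tau^*\ge c\min(S,\,m^2/V^2)\quad\text{if }m<0,\tag{4}$$
$$1-\tau^*/S\le CS(V+1/S)^2/m^2\quad\text{if }m<0.\tag{5}$$

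*Proof.* The expansion of Mills' ratio gives $w\sim\zeta^{-2}$ and $\zeta+\lambda\sim1/|\zeta|$ as $\zeta\to-\infty$. Also $\lambda\sim\phi(\zeta)$ as $\zeta\to\infty$. By continuity, uniformly in $\zeta$,
$$w\asymp\frac1{1+\zeta_-^2},\qquad 1-w=O\Big(\frac1{1+\zeta_+^2}\Big),\qquad(\zeta(1-w)+\lambda)^2=O(w(1-w)).$$
The denominator in (1) is at least $1/S$ and at least $\varsigma^2w$. This gives the first assertion.

The further assumptions give $\zeta=m/\varsigma+O(D)$. Then (2) follows from $\tau^*\le1/(\tilde Vw)$. If $m>0$, then $w\ge c$ and $1-w\le C\varsigma^2/m^2$, which gives (3).

If $m<0$, then $1-w\ge c$ and $w\le C\varsigma^2/m^2$. The denominator in (1) is at most $2/S$ when $\tilde V\le1/S$, and at most $1/S+CV^2/m^2$ otherwise. This gives (4). Finally, $1-\tau^*/S\le S\varsigma^2w$ gives (5). ∎

The set $\{0\le\tau\le S,\ \nu^2\le C_0\tau\}$ is compact, convex and contains the origin, so no site ever leaves it. This lets us follow the precisions alone. Define the *centered mean* of a variable to be its mean when every $\nu_i$ is replaced by zero.

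**Lemma 2.** *In a model with at most five sites, under the full approximation or any cavity, the mean of each affine function $\ell$ of the latent variables is within $5\sqrt{C_0\operatorname{Var}\ell}$ of its centered mean.*

*Proof.* The difference is $\sum_i\nu_i\operatorname{Cov}(\ell,\ell_i)$, summed over the sites present. Now use $|\nu_i|\le\sqrt{C_0\tau_i}$ and $\operatorname{Var}\ell_i\le1/\tau_i$. ∎

From now on, $m$ and $V$ denote a centered cavity mean and a cavity variance, and we apply Lemma 1 with $D=5\sqrt{C_0}+1$.

Call a run *$\eta$-perturbed* if each cavity or predictive mean and variance that it uses may be wrong by at most $\eta$. All our arguments allow perturbed runs, with $\eta$ chosen after the model. By compactness, a sufficiently small change of the prior produces such a run. We may therefore work with singular priors and make them nondegenerate afterwards.

## 4 Small Step Sizes

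### 4.1 The Model

We use a small absolute constant $\gamma>0$, fixed below, and put $a=\gamma^{-2}$. The symbols $O$, $\Omega$ and $o$ refer to a parameter $B\to\infty$, with constants that may depend on $\gamma$.

There are four latent variables $G,z,x,y$. Define
$$g=G+z,\qquad d=\gamma/2-z,\qquad s=\gamma(2-G)/12 .$$
Under the prior, the following are independent:
$$G\sim\mathcal N(-1,B^{-16}),\quad z\sim\mathcal N(0,B^{-15}),\quad x\sim\mathcal N(0,1/a),\quad y-d\sim\mathcal N(0,B^{-14}).$$
The unobserved comparison is $Y_0=B^8G$. Each of the five observations is a soft constraint $\ell\ge0$:

| Site | $\ell$ | Precision | Cap |
|---|---|---|---|
| wedge 1 | $g+x$ | $\tau_1$ | $B^{23}$ |
| wedge 2 | $g-x$ | $\tau_2$ | $B^{23}$ |
| latch | $y$ | $p$ | $B^{28}$ |
| driver | $y-s$ | $q$ | $B^{20}$ |
| timer | $1-G$ | $r$ | $B^{40}$ |

The wedge sites together require $g\ge0$, but either one alone can be satisfied by moving $x$. When $G$ drifts below zero, they therefore respond with a delay. Each then shrinks the other's cavity, their precisions explode, and $z$ jumps upward.

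The jump violates both the latch and the driver. The latch reacts first and holds $y$ at zero, so the driver can be satisfied only by raising $G$. The timer stops $G$ at $1$ and holds it there until the other sites have decayed. Then $G$ drifts down again.

### 4.2 Bounds on the Targets

Assign sweep $n$ the duration $-\log(1-\alpha_n)$. The precisions can then be interpolated exactly by
$$\dot\tau_i=\tau_i^*-\tau_i,\qquad 0\le t<\infty,$$
with targets that are constant during each sweep.

Under any schedule, the precisions used to compute a target are within $2\alpha_0B^{40}$ of the interpolated ones. We choose $\alpha_0$ and $\eta$ after $B$. By uniform continuity and Lemma 2, the bounds (2)–(4) then hold at every time, with $m$ and $V$ computed from the interpolated precisions.

The centered means minimize
$$B^{16}(G+1)^2+B^{15}z^2+ax^2+B^{14}(y-d)^2+\tau_1(g+x)^2+\tau_2(g-x)^2+py^2+q(y-s)^2+r(1-G)^2 .$$
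Put $T=a+\min(\tau_1,\tau_2)$. Minimizing over $x$ leaves the term $K_wg^2$, where
$$K_w=\frac{a(\tau_1+\tau_2)+4\tau_1\tau_2}{a+\tau_1+\tau_2},\qquad T-a\le K_w\le4T .$$
Minimizing over $y$ gives
$$y=\frac{B^{14}d+qs}{B^{14}+p+q}.\tag{6}$$
It leaves multiples of $d^2$ and $(d-s)^2$ with coefficients in $[0,B^{14}]$, together with $K_d(G-2)^2$, where
$$K_d=\Big(\frac\gamma{12}\Big)^2\frac{pq}{B^{14}+p+q}.$$

Without the $d^2$ and $(d-s)^2$ terms, the quadratic in $(G,z)$ has a bounded minimizer and Hessian at least $2B^{15}I$. Those two terms therefore move the minimizer by $O(1/B)$. Eliminating $z$ adds a multiple of $G^2$ with coefficient at most $B^{15}$. Hence, uniformly in the precisions, the centered means satisfy
$$G=\frac{-B^{16}+2K_d+r}{B^{16}+K_d+r}+o(1),\qquad z=-\frac{K_w}{B^{15}+K_w}\,G+o(1).\tag{7}$$

Define
$$G_0=\frac{r-B^{16}}{r+B^{16}},\qquad U=1+\frac{\max(\tau_1,\tau_2)}a .$$
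Then $G\ge G_0-o(1)$ always, and $G=G_0+o(1)$ if $q\le3B^{13}$.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ such that the following hold for large $B$.*

- *(a) If $G_0\ge\gamma$, then $\tau_1^*,\tau_2^*\le C_1a$.*
- *(b) If $G_0\ge-\gamma$, then $\tau_1^*,\tau_2^*\le C_1a(U+U^2)$.*
- *(c) If $G_0\le-\gamma$ and $q\le3B^{13}$, then $\tau_1^*,\tau_2^*\ge c_1\min(B^{23},G_0^2T^2)$.*
- *(d) If $T\le B^{14}$ or $G_0\ge0$, then $p^*=O(1)$. If also $p\le B^{13}$, then $q^*=O(1)$.*
- *(e) If $G_0\le-\gamma$, $q\le3B^{13}$ and $T\ge10B^{15}$, then $p^*=\Omega(B^{28})$.*
- *(f) If $p\ge B^{20}$, then $q^*=\Omega(B^{20})$.*
- *(g) If $q\le3B^{13}$, then $r^*=O(1)$. If $p,q=\Omega(B^{20})$, then $r^*=\Omega(B^{40})$.*

*Proof.* In the cavity of wedge 1 we have $K_w\le a$, so $g=G+o(1)$. Given $g$, the variable $g+x$ has variance $1/(a+\tau_2)$ and mean $g(a+2\tau_2)/(a+\tau_2)$. Thus $m$ is $G+o(1)$ times a factor in $[1,2]$. Sites only reduce variances, so
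$$\frac1{a+\tau_2}\le V\le\frac1{a+\tau_2}+8B^{-15}.$$
The same holds with the wedges exchanged. Part (a) follows from (3). Part (b) follows from (2), using $m_-\le5\gamma$ and $a\gamma^2=1$. Part (c) follows from (4), using $m^2\ge G_0^2/2$ and $V\le2/\min(T,B^{14})$.

In the cavity of the latch or the driver, $K_d=0$. Hence $G=G_0+o(1)$, and $s$ is within $o(1)$ of $[\gamma/12,\gamma/4]$. Also $V\le2B^{-14}$.

Under the hypothesis of (d), equation (7) gives $d\ge\gamma/2-o(1)$. By (6), the latch has $m\ge\gamma/12-o(1)$. If $p\le B^{13}$, the driver has $m=d-s+o(1)\ge\gamma/4-o(1)$. Now (3) gives (d).

In case (e) we have $z\ge0.9\gamma-o(1)$, so the latch has $m=d+o(1)\le-\gamma/3$. In case (f) we have $y=o(1)$, so the driver has $m\le-\gamma/13$. Both conclusions follow from (4).

Finally, consider the cavity of the timer. If $q\le3B^{13}$, then $m=2+o(1)$. If $p,q=\Omega(B^{20})$, then $K_d=\Omega(B^{20})$, so $m=-1+o(1)$ and $V\le1/K_d$. Apply (3) and (4), respectively. ∎

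We now fix $\gamma\le1/10$ so small that $c_1a\ge8$, and so that the solution of $\dot U=C_1(U+U^2)$ started at $2+C_1$ at most doubles within time $5\gamma$.

### 4.3 Proof of Theorem 1

Call a state *ready* if
$$G_0\le-\gamma,\qquad\tau_1,\tau_2\le B,\qquad p,q\le B^{13}.$$
The initial state is ready. We show that every ready state is followed by a state with $G_0=1-o(1)$, and then by another ready state. Letters refer to the parts of Lemma 3.

**Step 1: the wedge precisions grow.** Let $t_1$ be the first subsequent time at which $T=B^{14}$. Until then, (d) and (g) preserve $p,q\le B^{13}$ and $G_0\le-\gamma$. If $t_1$ were infinite, $r$ would decay until $G_0\le-1/2$. Part (c) would then give
$$\dot T\ge c_1\min(B^{23},T^2/4)-T\ge T$$
almost everywhere, a contradiction. So $t_1$ is finite.

**Step 2: the latch grows before the driver.** Put $t_2=t_1+2B^{-7}$. The driver's cap gives $q\le3B^{13}$ on $[t_1,t_2]$, so $G_0\le-\gamma$ persists by (g). By (c), both wedge targets are at least $c_1B^{23}$ throughout this interval. On its second half, therefore, $T=\Omega(B^{16})$. Part (e) gives
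$$p(t_2)=\Omega(B^{28}B^{-7})=\Omega(B^{21}).$$

**Step 3: the driver sets the timer.** Put $t_3=t_2+2$. Precisions decay at rate at most one, so $p\ge B^{20}$ on $[t_2,t_3]$. By (f), $q=\Omega(B^{20})$ on $[t_2+1,t_3]$. By (g), $r(t_3)=\Omega(B^{40})$.

**Step 4: the other sites decay.** Put $t_4=t_3+23\log B$. On $[t_3,t_4]$ we have $r=\Omega(B^{17})$, so $G_0=1-o(1)$. By (a),
$$\tau_1(t_4),\ \tau_2(t_4)\le1+C_1a .$$
By (d), $p\le B^{28}e^{-(t-t_3)}+O(1)$. This is at most $B^{13}$ once $t-t_3\ge15\log B+1$. From then on $q^*=O(1)$, so $q(t_4)\le eB^{12}+O(1)\le B^{13}$.

**Step 5: the timer decays.** After $t_4$, as long as $T\le B^{14}$, parts (d) and (g) give $p,q\le B^{13}$ and $\dot r=-r+O(1)$. Until $G_0$ falls to $\gamma$, part (a) keeps $U\le2+C_1$. The further descent of $G_0$ to $-\gamma$ takes time
$$2\log\frac{1+\gamma}{1-\gamma}+o(1)\le5\gamma .$$
By (b) and the choice of $\gamma$, we have $U\le2(2+C_1)$ during that descent. In particular $T$ stays below $B^{14}$, and the state is ready when $G_0=-\gamma$.

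The centered mean of $G$ is thus at least $1-o(1)$, and at most $-\gamma+o(1)$, at arbitrarily late times. For small $\alpha_0$ the same holds at ends of sweeps. The variance of $Y_0=B^8G$ is at most one, and by Lemma 2 its mean is within $O(1)$ of its centered mean. Taking $B$ large proves the theorem. ∎

## 5 Larger Step Sizes

When the step size is bounded below, a single step can supply the jump, and the wedge is unnecessary.

**Proposition 4.** *For every $\alpha_*\in(0,1]$ and $\delta>0$ there is a model with three observations on which EP oscillates at level $\delta$ for all constant step sizes sufficiently close to $\alpha_*$. This holds for the parallel schedule and for one fixed sequential order.*

*Proof.* We choose new parameters. Let $\rho=1-\alpha_*$ and
$$d_0(r)=\frac{r-1}{r+1}-\frac35,$$
which has the sign of $r-4$. Choose $\gamma\in(0,1/5]$ so that $d_0\le-\gamma$ for $r\le\max(2,4\sqrt\rho)$ and, if $\rho>0$, so that $d_0\ge\gamma$ for $r\ge4/\sqrt\rho$. Put
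$$W=\gamma/20,\qquad d=G-3/5,\qquad s=W(2-G).$$

Let $G\sim\mathcal N(-1,R^{-2})$ and $y-d\sim\mathcal N(0,(\varepsilon R^2)^{-1})$ be independent, and let $Y_0=Rd$. The sites, in sequential order, are the latch $y$, the driver $y-s$ and the timer $1-G$. We measure their precisions $p,q,r$ and their caps in units of $R^2$.

If $\rho=0$, all three caps equal $S$. Otherwise $S=\rho^{-j}$ for an integer $j$, and the caps are, respectively,
$$\frac{2\sqrt\rho\,S^2}{\alpha_*W^2},\qquad S,\qquad4\sqrt\rho\,S^4 .$$
We take $\varepsilon$ small, then $S$ large, then $R$ large. Below, $o(1)$ refers to $S\to\infty$.

**An idealized run.** Fix a small margin $b>0$. Consider any run with step size $\alpha_*$ in which a site's target equals its cap if $m\le-b$, and equals zero if $m\ge b$. We call the site *on* or *off* in these two cases. Otherwise its target may be any value between zero and the cap.

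As in Section 4.2, the centered means are
$$y=\frac{\varepsilon d+qs}{\varepsilon+p+q},\qquad G=\frac{-1+2K+r}{1+K+r}+O(\varepsilon),\qquad\text{where } K=\frac{W^2pq}{\varepsilon+p+q}.$$
In the latch and driver cavities, $d=d_0+O(\varepsilon)$ and $s$ is within $O(\varepsilon)$ of $[W,3W]$. In the timer cavity, $m=(2-K)/(1+K)+O(\varepsilon)$. For small $\varepsilon$ and $b$ we obtain three rules.

- The latch is on if $d_0\le-\gamma+o(1)$ and $q\le2\varepsilon$. It is off if $q\ge1$ or $d_0\ge\gamma-o(1)$.
- The driver is on if $d_0\le-\gamma+o(1)$ or $p\ge1$. It is off if $p=o(1)$ and $d_0\ge\gamma-o(1)$.
- The timer is on if $K$ exceeds $2$ by a fixed amount. It is off if $K$ is below $2$ by a fixed amount.

Call a state *ready* if $d_0\le-\gamma+o(1)$ and $p,q\le2\varepsilon$. The initial state is ready.

Suppose $\rho=0$. Starting from a ready state, the sites that are on in successive parallel sweeps are the latch and driver, then the driver and timer, then none. In sequential sweeps they are all three, then none. All other sites are off. Both runs pass through a state with $r=S$ and $G=1+O(\varepsilon)+o(1)$ or larger, and both return to the zero state.

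Suppose $\rho>0$. The sweep following a ready state makes $W^2p=2\sqrt\rho\,S^2(1+o(1))$ and $q\ge\alpha_*S$. The latch is then off, and the driver stays on while $p\ge1$. Thus $W^2p$ decays through the values
$$2\rho^{\,i+1/2}(1+o(1)),\qquad i=-2j,-2j+1,\dots$$
We always have $K\le W^2p$, and $1/K=1/(W^2p)+o(1)$ while $p\ge1$. Under either schedule, the timer is therefore on for $2j$ consecutive sweeps and then off. At that point $r=4\sqrt\rho\,S^4(1+o(1))$ and $p=O(1)$.

During the next $4j$ sweeps, $r$ decays to $4\sqrt\rho(1+o(1))$. In each of them the latch sees $d_0\ge\gamma-o(1)$, so it remains off, and hence so does the timer. After the first $j$ of these sweeps, $p=o(1)$. The driver is then off, and the remaining $3j$ sweeps make $q=o(1)$. The state is ready again.

In both cases the centered mean of $d$ is infinitely often above $\gamma/2$ and infinitely often below $-\gamma/2$.

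**The actual run.** Given an EP run with step size $\alpha$, construct an idealized run that copies the actual target whenever its own target is unconstrained. While the two precision vectors are sufficiently close, their centered cavity means differ by at most $b/2$.

Cavity variances are $O(R^{-2})$. So (3) and (5) show that the normalized targets of the two runs differ by at most $C'R^{-2}$, where $C'$ does not depend on $R$. The largest difference $E_n$ between their precisions therefore satisfies
$$E_{n+1}\le\rho E_n+C'(|\alpha-\alpha_*|+R^{-2}).$$
By induction, $E_n$ stays as small as required when $R$ is large and $\alpha$ is close to $\alpha_*$. Lemma 2, applied to $Y_0=Rd$, completes the proof. ∎

## 6 Zero-Mean Priors

### 6.1 Generating the Mean from Data

Let $Y\sim\mathcal N(h,\Sigma)$, including $Y_0$, be one of the preceding models. Let $(\bar\tau,\bar\nu)$ be the target of the likelihood $\Phi(\xi)$ under the cavity $\mathcal N(0,1)$. Then $0<\bar\tau<1$ and $\bar\nu>0$. Replace $Y$ by the zero-mean vector
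$$Y'+\chi h,\qquad \chi=\frac{1+\bar\tau}{N\bar\nu}\sum_{k=1}^N\xi_k,$$
where $Y'\sim\mathcal N(0,\Sigma)$ and the $\xi_k\sim\mathcal N(0,1)$ are all independent. Add $N$ observations with likelihoods $\Phi(\xi_k)$, and list them first.

After $Y'$ is integrated out, the original sites contribute a factor $\exp(A'\chi-A\chi^2/2)$. Here $A\ge0$ and $A'$ are bounded independently of $N$. All site parameters are bounded, so each $\xi_k$ has cavity $\mathcal N(0,1)$ up to $O(1/N)$.

Each new site therefore equals $\omega(\bar\tau,\bar\nu)$ up to a uniformly small error, where $\omega=1-\prod_n(1-\alpha_n)$ and the product runs over its updates so far. For large $N$, the original sites thus perform a perturbed run with prior $\mathcal N(\beta h,\Sigma)$, where
$$\beta=\frac{\omega(1+\bar\tau)}{1+\omega\bar\tau},\qquad\omega\le\beta\le\min(1,2\omega).$$
All centered means are multiplied by $\beta$, and variances are unchanged. We check that both constructions still oscillate.

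**The model of Section 4.** Here $\omega=1-e^{-t}$. Choose $\gamma$ as before, after replacing $c_1,C_1$ by $c_1/4,4C_1$. For $t\ge1$ we have $\beta\ge1/2$, and Lemma 3 holds with these constants. For $\gamma\le t\le1$ we have $\beta\ge\gamma/2$, and it holds with constants depending on $\gamma$.

The values of $c_1,C_1$ matter only in the late-time argument of Step 1 and in Steps 4 and 5, all of which concern $t\ge1$. It therefore suffices to show that the state at time $\gamma$ is ready.

On $[0,\gamma]$ we have $\beta\le2\gamma$, so the wedge cavities satisfy $m_-\le5\gamma$. The bound in Lemma 3(b) applies and gives $\tau_1,\tau_2=O(1)$.

While $p,q\le B^{13}$, the other three sites have $m=\Omega(\beta)\ge0$. Their cavity variances are at least their conditional variances given the other latent variables. These are $\Omega(B^{-14})$ for the latch and driver, and $\Omega(B^{-16})$ for the timer. Up to time $B^{-2}$, inequality (2) therefore gives
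$$p,q=O(B^{12}),\qquad r=O(B^{14}).$$
From time $B^{-2}$ to time $\gamma$, inequality (3) bounds all three targets by $O(B^4)$. The state at time $\gamma$ is ready.

**The models of Section 5.** Once the new sites have been updated, $\beta\ge\alpha$. This changes the margins by a bounded factor, which a larger $R$ absorbs. The only exception is the first parallel sweep, in which $\beta=0$. Equation (1) at $\zeta=0$ gives
$$\tau^*\le\frac{2}{(\pi-2)V}<\frac2V .$$
So that sweep ends with $p,q\le2\varepsilon$ and $r\le2$. This state is ready, and we start the idealized run there.

### 6.2 Proof of Theorem 2

The zero-mean version of Section 4 handles all $\alpha\le\alpha_0$. By compactness, finitely many zero-mean models from Section 5 handle all $\alpha\in[\alpha_0,1]$.

Take the independent product of these models. EP runs separately in each factor, so for every $\alpha$ at least one factor oscillates.

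It remains to choose one unobserved comparison that works for every $\alpha$. Number the factors $1,\dots,J$, and let $Y_0^{(j)}$ be the unobserved comparison of factor $j$. The construction gives oscillation of $Y_0^{(j)}$ for some $j$ depending on $\alpha$, and we designate that comparison as $Y_0$. Thus the data and the prior in Theorem 2 are fixed, while the pair on which the oscillation is observed is one of $J$ fixed pairs and may depend on $\alpha$. No pair common to all $\alpha$ is claimed.

After a small perturbation, the covariance $\Sigma$ of all comparisons in the product is nonsingular. Choose $u=0$ and points $v_i$ with $\langle v_i,v_k\rangle=2\sigma^2\Sigma_{ik}$. For the Gaussian kernel with $\kappa_o=1/\kappa$,
$$\operatorname{Cov}\big(f(v_i)-f(0),\,f(v_k)-f(0)\big)\longrightarrow\langle v_i,v_k\rangle\qquad\text{as }\kappa\to0 .$$
For small $\kappa$, EP with this kernel is a perturbed run of the product model. ∎

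## 7 Discussion

Log-concavity does not guarantee that EP converges, even if the step size is chosen with full knowledge of the data. The case $\alpha=1$ of Theorem 2 disproves the conjecture of Csató. The theorem also applies to probit Gaussian process classification, by treating the $Y_i$ as latent values with positive labels. Theorem 1 applies to the E-step of Yu et al. (2005), since a rating in the top category has a probit likelihood.

The failure comes from the iteration itself. The exact posterior is log-concave, and EP has a fixed point by Lemma 1 and Brouwer's theorem. Our results do not apply to double-loop algorithms (Heskes and Zoeter, 2002; Seeger and Nickisch, 2011), and they show that damping cannot replace such algorithms when a guarantee is needed.

The examples use widely separated scales and observations that are improbable under the prior, so they say nothing about typical data. They also do not cover site-dependent step sizes, or random update orders with large steps.

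## References

Chu, W. and Z. Ghahramani. Extensions of Gaussian processes for ranking: Semi-supervised and active learning. In S. Agarwal, C. Cortes, and R. Herbrich, editors, *Proceedings of the NIPS 2005 Workshop on Learning to Rank*, 2005.

Dehaene, G. and S. Barthelmé. Expectation propagation in the large data limit. *Journal of the Royal Statistical Society B*, 80(1):199–217, 2018. arXiv:1503.08060.

Herbrich, R., T. Minka, and T. Graepel. TrueSkill: A Bayesian skill rating system. In *Advances in Neural Information Processing Systems 19*, 2007.

Heskes, T. and O. Zoeter. Expectation propagation for approximate inference in dynamic Bayesian networks. In *UAI*, 2002.

Jylänki, P., J. Vanhatalo, and A. Vehtari. Robust Gaussian process regression with a Student-t likelihood. *Journal of Machine Learning Research*, 12:3227–3257, 2011.

Minka, T. P. *A family of algorithms for approximate Bayesian inference*. Ph.D. thesis, Massachusetts Institute of Technology, 2001.

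Minka, T. and J. Lafferty. Expectation-propagation for the generative aspect model. In *UAI*, 2002.

Rasmussen, C. E. and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

Seeger, M. and H. Nickisch. Fast convergent algorithms for expectation propagation approximate Bayesian inference. In *AISTATS*, 2011.

Stickney, A. and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Mathematics of Operations Research*, 3(4):322–333, 1978.

Yu, S., K. Yu, and V. Tresp. Collaborative ordinal regression. In *Proceedings of the NIPS 2005 Workshop on Learning to Rank*, 2005.
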